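\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{Neural Tangent Kernel:\\ A Short Proof of Convergence and Constancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the infinite-width limit, the Neural Tangent Kernel (NTK) of a deep network is deterministic and does not change during training. We give a short proof of this theorem of Jacot, Gabriel and Hongler. It runs forward through the layers and uses the chain rule for one layer at a time. At initialization, it comes down to the mean and variance of a Gaussian quadratic form. During training, a convexity argument reduces it to the scalar recursion $\varepsilon_{\ell+1}\le c\,\varepsilon_\ell+C\sqrt{\log(2n_\ell)/n_\ell}$ for the variation of the Jacobian on a ball. No back-propagated gradient, Hessian or Gr\"onwall inequality is needed.

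The theorem is obtained in its original generality: any depth, any number of outputs, and any training direction whose integrated norm is stochastically bounded. The same argument covers both the original sequential limit and the limit of equal or proportional widths.
\end{abstract}

\section{Introduction}

A wide artificial neural network (ANN) with random parameters computes a function that is close to a Gaussian process \cite{Neal,Daniely,Matthews,Hanin}. Jacot, Gabriel and Hongler \cite{JGH} found that a second kernel, the Neural Tangent Kernel (NTK), governs the training of this function. Their main result has two parts. As the hidden layers become infinitely wide one after the other, the NTK has a deterministic limit at initialization, and it has the same limit uniformly along training. Their proof of the second part follows the weights, the activations and the back-propagated training directions through time. It applies Gr\"onwall's lemma twice, once in a nonlinear form.

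Later proofs let the widths grow together. At initialization, the usual route writes the NTK in terms of back-propagated gradients, and must then deal with the reuse of the same weights in the forward and backward passes. This is done by the theory of tensor programs in \cite{Yang19,Yang20}, and by non-asymptotic estimates for the ReLU, at arbitrary widths, in \cite{Arora}.

For training, the standard strategy is to show that the Jacobian is almost constant near the initial parameters, and that training stays there \cite{Du,Chizat,Lee}. For one hidden layer this argument has been checked by machine \cite{HZhu}. For deep networks, the simplest version that we know is that of Lee et al.\ \cite{Lee} together with the Hessian bound of Liu, Zhu and Belkin \cite{LZB}, on which recent work still relies \cite{Calvo}. It treats widths of the same order, takes the limit at initialization from elsewhere, and controls third-order tensors and the sup norms of all back-propagated gradients throughout a ball. Closest in spirit to our argument are \cite{LZB22,ZLB}, which show, layer after layer, that every preactivation becomes linear in the parameters. Both work with Hessians. The finite-width bound of \cite{ZLB} uses matrix concentration, a Lipschitz second derivative, and widths that are polynomial in one another.

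\subsection{Contribution}

We reprove Theorems 1 and 2 of \cite{JGH}, without using any result on neural networks.
\begin{itemize}
\item At initialization, we keep the forward recursion of \cite{JGH} and measure the error entry by entry in $L^2$. A layer multiplies this error by at most a constant, whatever its width, so the order of the limits plays no role.
\item During training, we follow one error per layer: the expected variation on a ball of the gradient of a fixed linear combination of the preactivations. The contraction principle for Gaussian sums passes this quantity from one layer to the next. This step takes the place of the Gr\"onwall arguments of \cite{JGH} and of the Hessian and back-propagation estimates of later proofs. We have not seen it elsewhere.
\item Smoothness of the nonlinearity enters through a single inequality. Modifying that inequality extends the theorem to the ReLU.
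\end{itemize}
The other ideas are known. Conditioning on the lower layers is the usual way to treat the Gaussian process limit \cite{Daniely,Hanin}, and moments of the forward recursion are computed perturbatively in \cite{RYH}. The confinement of training to a ball comes from \cite{Du,Chizat,Lee}, and the role of the gap between the sup norm and the Euclidean norm was identified in \cite{LZB}. The contraction principle is classical \cite[Section 4.2]{LT}, and we include its two-line proof.

\section{Neural networks}\label{sec:networks}

We use the setting and notation of \cite{JGH}. The depth $L\ge2$, the input and output dimensions $n_0$ and $n_L$, and a scalar $\beta>0$ are fixed. The nonlinearity $\sigma:\R\to\R$ is $c$-Lipschitz and acts entrywise. Starting from $\alpha^{(0)}(x;\theta)=x$, the preactivations and activations are
\[
\tilde\alpha^{(\ell+1)}(x;\theta)=\frac{1}{\sqrt{n_\ell}}W^{(\ell)}\alpha^{(\ell)}(x;\theta)+\beta b^{(\ell)},
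\qquad
\alpha^{(\ell+1)}(x;\theta)=\sigma\big(\tilde\alpha^{(\ell+1)}(x;\theta)\big),
\]
with $W^{(\ell)}\in\R^{n_{\ell+1}\times n_\ell}$ and $b^{(\ell)}\in\R^{n_{\ell+1}}$. The network function is $f_\theta=\tilde\alpha^{(L)}(\cdot\,;\theta)$. The vector $\theta$ lists all weights and biases, which are iid $\mathcal N(0,1)$ at initialization. The norm $\|\cdot\|$ is Euclidean.

We write $\dot\sigma$ for the derivative of $\sigma$, set to $0$ on the null set where it does not exist. Since $\beta>0$, each initial preactivation has a density. For a given input, the chain rule therefore holds almost surely at initialization.

Let $m=\min(n_1,\dots,n_{L-1})$. For training we consider two kinds of limit. In the \emph{sequential limit} of \cite[Appendix A]{JGH}, $\limsup$ stands for $\limsup_{n_{L-1}\to\infty}\cdots\limsup_{n_1\to\infty}$. In a \emph{joint limit}, $m\to\infty$ subject to
\begin{equation}\label{eq:widths}
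n_{\ell+1}\le\kappa\, n_\ell\qquad(1\le\ell<L)
\end{equation}
for some fixed $\kappa\ge1$. In either case, $Z\to0$ \emph{in probability} if $\limsup\Prob(|Z|>\eta)=0$ for all $\eta>0$, and $Z$ is \emph{stochastically bounded} if $\limsup\Prob(|Z|>M)\to0$ as $M\to\infty$.

\begin{rem}\label{rem:sequential}
Condition \eqref{eq:widths} is one-sided: a layer may be arbitrarily wider than the next. The sequential limit only involves widths with $n_1\ge\dots\ge n_L$ and $m$ large. Hence a function of the widths that tends to $0$ as $m\to\infty$ under \eqref{eq:widths} also tends to $0$ sequentially.
\end{rem}

\section{Kernel gradient}

Let $p^{in}$ be the empirical measure of a fixed dataset $x_1,\dots,x_N$. For functions $f,d:\R^{n_0}\to\R^{n_L}$ and a kernel $K$ with values in $\R^{n_L\times n_L}$, set
\[
\langle d,f\rangle_{p^{in}}=\frac1N\sum_{j=1}^N d(x_j)^Tf(x_j),
\qquad
\Phi_K\big(\langle d,\cdot\rangle_{p^{in}}\big)(x)=\frac1N\sum_{j=1}^N K(x,x_j)\,d(x_j).
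\]
When $\langle d,\cdot\rangle_{p^{in}}$ is the derivative of a cost, the second expression is its \emph{kernel gradient}.

A network is trained in the \emph{direction} $d_t$ if its parameters form an absolutely continuous path on $[0,T]$ that starts at the initialization and satisfies, for almost every $t$,
\begin{equation}\label{eq:training}
\partial_t\theta_p(t)=\big\langle\partial_{\theta_p}f_{\theta(t)},d_t\big\rangle_{p^{in}}.
\end{equation}
Gradient descent is the case where $-d_t$ represents the derivative of the cost at $f_{\theta(t)}$. We allow $d_t$ to depend in any way on the widths, on the initialization and on further randomness.

\section{Neural tangent kernel}

Let $J^{(\ell)}(x;\theta)$ be the Jacobian of $\tilde\alpha^{(\ell)}(x;\theta)$ with respect to the parameters $W^{(k)},b^{(k)}$, $k<\ell$. The NTK of the first $\ell$ layers is the $n_\ell\times n_\ell$ matrix
\[
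\Theta^{(\ell)}(x,x';\theta)=J^{(\ell)}(x;\theta)\,J^{(\ell)}(x';\theta)^T .
\]
Writing $\Theta^{(L)}(t)$ for this kernel at $\theta(t)$, the chain rule turns \eqref{eq:training} into
\begin{equation}\label{eq:dynamics}
\partial_tf_{\theta(t)}=\Phi_{\Theta^{(L)}(t)}\big(\langle d_t,\cdot\rangle_{p^{in}}\big).
\end{equation}

Both proofs rest on one identity. Let $D^{(\ell)}$ be the diagonal matrix with entries $\dot\sigma(\tilde\alpha_i^{(\ell)})\in[-c,c]$. For $\ell\ge1$ and $u\in\R^{n_{\ell+1}}$, the gradient of $u^T\tilde\alpha^{(\ell+1)}$ is
\begin{equation}\label{eq:layer}
(J^{(\ell+1)})^Tu=\Big(\frac{1}{\sqrt{n_\ell}}(J^{(\ell)})^TD^{(\ell)}(W^{(\ell)})^Tu,\quad\frac{1}{\sqrt{n_\ell}}\,u\,(\alpha^{(\ell)})^T,\quad\beta u\Big).
\end{equation}
The three blocks correspond to the earlier parameters, to $W^{(\ell)}$ and to $b^{(\ell)}$.

\subsection{Initialization}

The limiting kernels start from $\Theta^{(1)}_\infty(x,x')=\Sigma^{(1)}(x,x')=x^Tx'/n_0+\beta^2$. With $(f(x),f(x'))$ a centered Gaussian pair whose covariance is given by $\Sigma^{(\ell)}$, they continue by
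\begin{align*}
\Sigma^{(\ell+1)}(x,x')&=\E[\sigma(f(x))\sigma(f(x'))]+\beta^2,\\
\dot\Sigma^{(\ell+1)}(x,x')&=\E[\dot\sigma(f(x))\dot\sigma(f(x'))],\\
\Theta_\infty^{(\ell+1)}(x,x')&=\Theta_\infty^{(\ell)}(x,x')\,\dot\Sigma^{(\ell+1)}(x,x')+\Sigma^{(\ell+1)}(x,x').
\end{align*}
The first statement, proven in Appendix \ref{app:init}, contains Theorem 1 of \cite{JGH}.

\begin{thm}\label{thm:init}
Let $\sigma$ be Lipschitz and $x,x'\in\R^{n_0}$. At initialization,
\[
\Theta^{(L)}(x,x';\theta)\to\Theta^{(L)}_\infty(x,x')\,Id_{n_L}
\]
in $L^2$ as $m\to\infty$, with no condition on the ratios of the widths. In particular, the convergence holds in probability in the sequential limit.
\end{thm}

\subsection{Training}

The second statement, proven in Appendices \ref{app:training} and \ref{app:ball}, contains Theorem 2 of \cite{JGH}. There $\sigma$ has a bounded second derivative, so $\dot\sigma$ is Lipschitz. Convergence of kernels is measured there by a norm that only involves their values on the finite dataset, so it follows from pointwise convergence.

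\begin{thm}\label{thm:training}
Let $\sigma$ be Lipschitz and differentiable, with $\dot\sigma$ Lipschitz. Take the sequential limit or a joint limit, and suppose that $\int_0^T\|d_t\|_{p^{in}}dt$ is stochastically bounded. Then for all $x,x'\in\R^{n_0}$,
\[
\sup_{t\in[0,T]}\big\|\Theta^{(L)}(x,x';\theta(t))-\Theta^{(L)}_\infty(x,x')\,Id_{n_L}\big\|_{op}\to0
\]
in probability. Moreover,
\[
\partial_tf_{\theta(t)}=\Phi_{\Theta^{(L)}_\infty\otimes Id_{n_L}}\big(\langle d_t,\cdot\rangle_{p^{in}}\big)+r_t,
\]
where $\int_0^T\|r_t(x)\|\,dt\to0$ in probability for every $x$.
\end{thm}

\begin{rem}
By \eqref{eq:layer}, testing layer $\ell+1$ against a fixed unit vector $u$ leads to testing layer $\ell$ against $D^{(\ell)}g/\sqrt{n_\ell}$, where $g=(W^{(\ell)})^Tu$ is standard Gaussian. This new vector depends on the lower layers through $D^{(\ell)}$, which obstructs a direct induction. The contraction principle replaces $D^{(\ell)}$ by the constant $c$. The remaining vector is independent of the lower layers, and the induction hypothesis applies to it.
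\end{rem}

The authors of \cite{JGH} expected their smoothness assumption to be unnecessary, and ran their experiments with the ReLU. For least squares and equal widths, that case is treated in \cite{Arora}. Appendix \ref{app:corners}, which is not needed for the two theorems, proves the following extension.

\begin{prop}\label{prop:corners}
Theorem \ref{thm:training} holds for every Lipschitz $\sigma$ that is continuously differentiable outside a finite set, with the derivatives in \eqref{eq:training} and in the NTK defined by the recursion \eqref{eq:layer}.
\end{prop}

\section{Least-squares regression}

For gradient descent on $\frac12\|f-f^*\|^2_{p^{in}}$, the direction is $d_t=f^*-f_{\theta(t)}$. The cost does not increase, so $\int_0^T\|d_t\|_{p^{in}}dt\le T\|f^*-f_{\theta(0)}\|_{p^{in}}$. This is stochastically bounded, because $\E\|f_{\theta(0)}(x)\|^2\to n_L\Sigma^{(L)}(x,x)$ by Lemma \ref{lem:averages} below. Theorem \ref{thm:training} therefore applies for every $T$.

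Restrict all functions to a finite set containing the data, so that $\Pi:f\mapsto\Phi_{\Theta_\infty^{(L)}\otimes Id_{n_L}}(\langle f,\cdot\rangle_{p^{in}})$ is a fixed matrix. Variation of constants gives
\[
f_{\theta(t)}=f^*+e^{-t\Pi}(f_{\theta(0)}-f^*)+\int_0^te^{-(t-s)\Pi}r_s\,ds .
\]
The last term tends to $0$ in probability, uniformly on $[0,T]$. This recovers the linear dynamics of \cite[Section 5]{JGH}.

\section{Conclusion}

The convergence and the constancy of the NTK both follow from the identity \eqref{eq:layer} and the independence of each weight matrix from the layers below it. The first takes a variance computation and the second a convexity argument. The training equation is used only to bound the length of the path of the parameters.

Condition \eqref{eq:widths} is used once, to bound the operator norms of the weight matrices. Theorem \ref{thm:training} makes no claim about limits in which a ratio $n_{\ell+1}/n_\ell$ of hidden widths is unbounded. Such limits also lie outside the theorem proven in \cite{JGH}; for polynomially related widths, see \cite{ZLB}.

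\appendix
\section{Appendix}

From now on $\theta$ denotes the initial parameters. Constants $C$ and $O(\cdot)$ do not depend on the hidden widths. When passing from layer $\ell$ to layer $\ell+1$, we write $n,W,J,D,\alpha,\tilde\alpha$ for $n_\ell,W^{(\ell)},J^{(\ell)},D^{(\ell)},\alpha^{(\ell)},\tilde\alpha^{(\ell)}$. The last four are functions of the \emph{lower parameters} $W^{(k)},b^{(k)}$, $k<\ell$, which are independent of $W$.

We use three textbook facts. Here $g,g'$ are independent standard Gaussian vectors in $\R^n$.
\begin{itemize}
\item[(G1)] For a fixed matrix $Q$, the variable $g^TQg$ has mean $\tr Q$ and the variable $g^TQg'$ has mean $0$. Both have variance at most $2\|Q\|_F^2$.
\item[(G2)] $\E\|g\|_\infty\le\sqrt{2\log(2n)}$.
\item[(G3)] A $p\times n$ matrix $W$ with iid $\mathcal N(0,1)$ entries satisfies $\E\|W\|_{op}^2\le C(p+n)$, with $C$ absolute \cite[Section 4.4]{Vershynin}.
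\end{itemize}

\subsection{Asymptotics at Initialization}\label{app:init}

We begin with a law of large numbers for one layer. Set $\tilde\Sigma^{(\ell+1)}(x,x')=\frac1{n_\ell}\alpha^{(\ell)}(x)^T\alpha^{(\ell)}(x')+\beta^2$, so that $\tilde\Sigma^{(1)}=\Sigma^{(1)}$.

\begin{lem}\label{lem:averages}
Let $\sigma$ be Lipschitz. For $1\le\ell<L$ and all $x,x'$, we have in $L^2$, as $m\to\infty$,
\[
\tilde\Sigma^{(\ell+1)}(x,x')\to\Sigma^{(\ell+1)}(x,x'),
\qquad
\frac1{n_\ell}\tr\big(D^{(\ell)}(x)D^{(\ell)}(x')\big)\to\dot\Sigma^{(\ell+1)}(x,x').
\]
\end{lem}

\begin{proof}
Let $\tilde S$ and $S$ be the $2\times2$ Gram matrices of $\tilde\Sigma^{(\ell)}$ and $\Sigma^{(\ell)}$ at $x,x'$. By induction on $\ell$, $\tilde S\to S$ in $L^2$. Given $\tilde S$, the pairs $(\tilde\alpha_i(x),\tilde\alpha_i(x'))$ are iid $\mathcal N(0,\tilde S)$. For $\phi\in\{\sigma,\dot\sigma\}$, the average $\frac1n\sum_i\phi(\tilde\alpha_i(x))\phi(\tilde\alpha_i(x'))$ thus has conditional variance at most $C(1+\|\tilde S\|_F^2)/n$, and conditional mean $G_\phi(\tilde S)$, where
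\[
G_\phi(A)=\E_{(X,Y)\sim\mathcal N(0,A)}[\phi(X)\phi(Y)],\qquad|G_\phi(A)|\le C(1+\|A\|_F).
\]
By uniform integrability, the average tends to $G_\phi(S)$ in $L^2$, provided that $G_\phi$ is continuous on the covariance matrices with diagonal entries at least $\beta^2$.

For continuous $\phi$, this follows by dominated convergence from $(X,Y)^T=A^{1/2}g$. For $\phi=\dot\sigma$, consider the matrices with diagonal entries in $[\beta^2,s^2]$, for any $s>\beta$. The laws of $X$ and $Y$ are then at most $s/\beta$ times $\gamma=\mathcal N(0,s^2)$. Hence $|G_\phi-G_\psi|\le2c(s/\beta)\|\phi-\psi\|_{L^1(\gamma)}$ for every continuous $\psi$ with $|\psi|\le c$. Such $\psi$ approximate $\phi$ in $L^1(\gamma)$, so on this set $G_\phi$ is a uniform limit of continuous functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:init}]
All kernels are evaluated at $(x,x')$. We show by induction that
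\[
e_\ell:=\max_{k,k'\le n_\ell}\big\|\Theta^{(\ell)}_{kk'}-\delta_{kk'}\Theta^{(\ell)}_\infty\big\|_{L^2}\to0 .
\]
The first layer has $\Theta^{(1)}=\Sigma^{(1)}Id_{n_1}$, so $e_1=0$. Let $w_k$ be the $k$-th row of $W$, as a column vector. By \eqref{eq:layer},
\[
\Theta^{(\ell+1)}_{kk'}=w_k^TQw_{k'}+\delta_{kk'}\tilde\Sigma^{(\ell+1)},
\qquad Q=\frac1nD(x)\,\Theta^{(\ell)}D(x').
\]
Since $Q$ is independent of $W$, (G1) gives
\begin{equation}\label{eq:entry}
e_{\ell+1}\le\big(2\,\E\|Q\|_F^2\big)^{1/2}+\big\|\tr Q+\tilde\Sigma^{(\ell+1)}-\Theta^{(\ell+1)}_\infty\big\|_{L^2}.
\end{equation}
Compare $Q$ with the diagonal matrix $Q_0=\frac1n\Theta_\infty^{(\ell)}D(x)D(x')$. Each entry of $Q-Q_0$ has $L^2$ norm at most $c^2e_\ell/n$. Both $\tr(Q-Q_0)$ and $\|Q-Q_0\|_F$ therefore have $L^2$ norm at most $c^2e_\ell\to0$. Furthermore $\|Q_0\|_F\le c^2|\Theta_\infty^{(\ell)}|/\sqrt n\to0$, and Lemma \ref{lem:averages} gives $\tr Q_0+\tilde\Sigma^{(\ell+1)}\to\Theta_\infty^{(\ell+1)}$ in $L^2$. So both terms of \eqref{eq:entry} tend to $0$.
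\end{proof}

\subsection{Asymptotics during Training}\label{app:training}

Let $B_R$ be the closed Euclidean ball of radius $R$ around the initial parameters $\theta$. The following lemma, proven in Appendix \ref{app:ball}, makes no reference to training.

\begin{lem}\label{lem:ball}
Let $\sigma$ be as in Theorem \ref{thm:training}, and fix $x$ and $R$. As $m\to\infty$ under \eqref{eq:widths},
\[
\E\sup_{\bar\theta\in B_R}\big\|J^{(L)}(x;\bar\theta)-J^{(L)}(x;\theta)\big\|_{op}=O\Big(\sqrt{\tfrac{\log m}{m}}\Big).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:training}]
Let $\mathcal X=\{x,x',x_1,\dots,x_N\}$ and
\[
Z(\bar\theta)=\max_{y,y'\in\mathcal X}\big\|\Theta^{(L)}(y,y';\bar\theta)-\Theta_\infty^{(L)}(y,y')\,Id_{n_L}\big\|_{op}.
\]
By Theorem \ref{thm:init}, $Z(\theta)\to0$ and $\|J^{(L)}(y;\theta)\|_{op}^2=\|\Theta^{(L)}(y,y;\theta)\|_{op}$ is stochastically bounded. The NTK is a product of two Jacobians, so Lemma \ref{lem:ball} gives $\sup_{B_R}Z\to0$ in probability for each fixed $R$. By Remark \ref{rem:sequential}, this holds in both kinds of limit.

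Put $\Lambda=(1+\max_j\Theta_\infty^{(L)}(x_j,x_j))^{1/2}$. Given $M>0$, take $R=\Lambda M+1$. Suppose that $\sup_{B_R}Z\le1$ and $\int_0^T\|d_t\|_{p^{in}}dt\le M$. Then $\|J^{(L)}(x_j;\cdot)\|_{op}\le\Lambda$ on $B_R$, and as long as $\theta(t)\in B_R$,
\[
\|\partial_t\theta(t)\|=\Big\|\frac1N\sum_{j=1}^NJ^{(L)}(x_j;\theta(t))^Td_t(x_j)\Big\|\le\Lambda\|d_t\|_{p^{in}}.
\]
Up to its first visit to the boundary of $B_R$, the path would have length at most $\Lambda M<R$. It therefore stays in $B_R$ on $[0,T]$. Consequently, for $0<\eta\le1$,
\[
\Prob\Big(\sup_{t\le T}Z(\theta(t))>\eta\Big)\le\Prob\Big(\sup_{B_R}Z>\eta\Big)+\Prob\Big(\int_0^T\|d_t\|_{p^{in}}dt>M\Big).
\]
Taking the $\limsup$ in the widths and then letting $M\to\infty$ proves the first claim. The second follows from \eqref{eq:dynamics}, which gives $\|r_t(x)\|\le Z(\theta(t))\,\|d_t\|_{p^{in}}$.
\end{proof}

\subsection{A Priori Control on a Ball}\label{app:ball}

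\begin{proof}[Proof of Lemma \ref{lem:ball}]
Enlarge $c$ so that $\dot\sigma$ is also $c$-Lipschitz. The input $x$ is fixed, and a bar marks a quantity evaluated at $\bar\theta\in B_R$ instead of $\theta$. Define
\[
K_\ell=\sup_{\bar\theta\in B_R}\|\bar J^{(\ell)}\|_{op},\qquad
V_\ell(u)=\sup_{\bar\theta\in B_R}\big\|(\bar J^{(\ell)}-J^{(\ell)})^Tu\big\|,\qquad
\varepsilon_\ell=\sup_{\|u\|=1}\E\,V_\ell(u),
\]
where the last supremum is over deterministic $u\in\R^{n_\ell}$. The number $K_\ell$ and the seminorm $V_\ell$ are functions of the lower parameters, hence independent of $W$. The first layer is linear in its parameters, so $K_1^2=\Sigma^{(1)}(x,x)$ and $\varepsilon_1=0$.

On $B_R$ we have $\|\tilde\alpha(x;\bar\theta)-\tilde\alpha(x;\theta)\|\le RK_\ell$ by the mean value inequality. Hence, for every $g\in\R^n$,
\begin{equation}\label{eq:increments}
\|\bar W-W\|_{op}\le R,\qquad\|\bar\alpha-\alpha\|\le cRK_\ell,\qquad\|(\bar D-D)g\|\le cRK_\ell\|g\|_\infty .
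\end{equation}

\begin{enumerate}
\item \emph{The Jacobians are bounded.} By \eqref{eq:layer} and \eqref{eq:increments},
\[
K_{\ell+1}\le\frac{cK_\ell(\|W\|_{op}+2R)+\|\alpha\|}{\sqrt n}+\beta .
\]
Here $\E\|W\|^2_{op}=O(n)$ by (G3) and \eqref{eq:widths}, and $\E\|\alpha\|^2=O(n)$ by Lemma \ref{lem:averages}. As $K_\ell$ and $W$ are independent, induction gives $\E K_\ell^2=O(1)$ for all $\ell\le L$.

\item \emph{Variation across one layer.} Fix a unit vector $u\in\R^{n_{\ell+1}}$. Then $g=W^Tu$ is a standard Gaussian vector, independent of the lower parameters. Up to the factor $1/\sqrt n$, the first block of \eqref{eq:layer} changes by
\[
\bar J^T\bar D\bar W^Tu-J^TDW^Tu=(\bar J-J)^TDg+\bar J^T(\bar D-D)g+\bar J^T\bar D(\bar W-W)^Tu,
\]
and the second by $u(\bar\alpha-\alpha)^T$. The third is constant. So \eqref{eq:increments} gives
\begin{equation}\label{eq:variation}
\sqrt n\,V_{\ell+1}(u)\le V_\ell(Dg)+cRK_\ell^2\|g\|_\infty+2cRK_\ell .
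\end{equation}

\item \emph{Contraction.} Fix the lower parameters, and with them $V_\ell$ and $D$. The function $\Delta\mapsto\E_gV_\ell(\Delta g)$ is convex on the cube of diagonal matrices with entries in $[-c,c]$, so it is largest at a vertex. At a vertex, $\Delta g$ has the law of $cg$. Thus $\E_gV_\ell(Dg)\le c\,\E_gV_\ell(g)$.

Now average over the lower parameters. Since $g$ is independent of $V_\ell$, we may condition on $g$ and apply the definition of $\varepsilon_\ell$:
\[
\E\,V_\ell(Dg)\le c\,\E\,V_\ell(g)\le c\,\varepsilon_\ell\,\E\|g\|\le c\,\varepsilon_\ell\sqrt n .
\]
\end{enumerate}
Take expectations in \eqref{eq:variation}. Steps 1 and 3, (G2) and the independence of $K_\ell$ and $g$ yield
\[
\varepsilon_{\ell+1}\le c\,\varepsilon_\ell+C\sqrt{\frac{\log(2n_\ell)}{n_\ell}} .
\]
Hence $\varepsilon_L=O(\sqrt{\log m/m})$. The operator norm of a matrix is at most the sum of the norms of its rows, so the expectation in the lemma is at most $n_L\varepsilon_L$.
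\end{proof}

This completes the proofs of Theorems \ref{thm:init} and \ref{thm:training}.

\subsection{Nonlinearities with Corners}\label{app:corners}

\begin{proof}[Proof of Proposition \ref{prop:corners}]
An absolutely continuous function $h(t)$ has derivative zero almost everywhere on each level set. As $\sigma$ is Lipschitz with finitely many exceptional points, $\partial_t\sigma(h)=\dot\sigma(h)\,\partial_th$ almost everywhere. The chain rule therefore holds along every absolutely continuous path of parameters, which gives \eqref{eq:dynamics} and the mean value inequality used above. The suprema over $B_R$ are suprema of jointly Borel functions, so they are measurable for the completed Gaussian measure.

The proof of Theorem \ref{thm:training} needs only $\varepsilon_L\to0$, and only the last bound in \eqref{eq:increments} has to be replaced. For $\delta>0$, let $\omega_\delta(s)=\sup_{|z|\le\delta}|\dot\sigma(s+z)-\dot\sigma(s)|\le2c$. Then $|\dot\sigma(s+z)-\dot\sigma(s)|\le\omega_\delta(s)+2c|z|/\delta$ for all $s$ and $z$, so
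\[
\|(\bar D-D)g\|\le\Big(\sum_{i=1}^n\omega_\delta(\tilde\alpha_i)^2g_i^2\Big)^{1/2}+\frac{2cRK_\ell}{\delta}\|g\|_\infty .
\]
For $\delta\le1$, the same three steps and the Cauchy--Schwarz inequality now give
\[
\varepsilon_{\ell+1}\le c\,\varepsilon_\ell+C\big(\E\,\omega_\delta(\tilde\alpha_1)^2\big)^{1/2}+\frac C\delta\sqrt{\frac{\log(2n_\ell)}{n_\ell}},
\]
with $C$ independent of $\delta$. The variable $\tilde\alpha_1$ has a density bounded by $1/\beta$ and a second moment that is $O(1)$. Hence $\E\,\omega_\delta(\tilde\alpha_1)^2\le\beta^{-1}\int_{-a}^a\omega_\delta^2+C/a^2$ for every $a>0$. As $\delta\to0$, we have $\omega_\delta\to0$ outside a finite set, so the integral tends to $0$. Letting $m\to\infty$, then $\delta\to0$, then $a\to\infty$, we conclude by induction that $\varepsilon_\ell\to0$ for every $\ell\le L$.
\end{proof}

\end{document}
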